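# Construction of a Riemannian Metric for Nonlinear Observers on $\mathbb R^n$: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanfelice and Praly construct metrics for observer design by pulling back a product metric through the output map and a second map of complementary rank. Their theorem says that the output map is then a Riemannian submersion with zero second fundamental form. It is also geodesically monotone, provided the output metric is complete and all its geodesics are minimizing. We prove this theorem in full by a one-line Lie derivative identity, without the rank theorem, adapted coordinates, or a computation of Christoffel symbols. The same identity gives their partial converse, which assumes an involutive orthogonal distribution, and an example shows that this assumption cannot be dropped. We also shorten the proof that the observer converges, for a complete metric with differential detectability and with monotonicity up to the endpoints of minimizing geodesics.

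## I. Introduction

### A. Background

Consider the problem of estimating the state of

$$\dot x=f(x),\qquad y=h(x),\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p, \tag{1}$$

from its output. One approach is to make a Riemannian distance between $x$ and its estimate $\hat x$ decrease. In [1], [2], [3], Sanfelice and Praly treat the metric as a design variable. The first paper identifies two conditions on it that together give convergence. The other two show how to meet these conditions, one at a time.

### B. Motivation

Let $P$ be a Riemannian metric with distance $d$, and let $\Omega\subset\mathbb R^n$ be open. The two conditions, with the labels they have in [3], are as follows.

**A2** (differential detectability). For some continuous $\rho:\Omega\to[0,\infty)$ and some $q>0$,

$$\mathcal L_fP\le\rho\,dh\otimes dh-qP\quad\text{on }\Omega. \tag{2}$$

**A3** (geodesic monotonicity). Some $C^3$ function $\wp:\mathbb R^p\times\mathbb R^p\to[0,\infty)$ has two properties. First, with $d_1$ the differential in the first argument,

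$$\wp(y,y)=0,\qquad d_1^2\wp(y,y)>0\qquad\forall y\in h(\Omega). \tag{3}$$

Second, for each minimizing unit-speed geodesic $\gamma:[0,\ell]\to\Omega$ with $h(\gamma(\ell))\ne h(\gamma(0))$, the function

$$\varphi(s)=\wp\big(h(\gamma(s)),h(\gamma(0))\big) \tag{4}$$

satisfies $\varphi'(s)>0$ for all $s\in(0,\ell]$.

**Theorem 1.1** ([1], [3, Theorem 1.1]). *Let $f$, $h$ and $P$ be $C^3$ on $\mathbb R^n$, with $P$ complete, and suppose A2 and A3 hold. Let $E>0$, and let $\mathcal C\subset\Omega$ be closed in $\mathbb R^n$. Then there is a continuous $k_E^*:\mathcal C\to(0,\infty)$ such that, for every continuous $k_E\ge k_E^*$, the observer*

$$\dot{\hat x}=f(\hat x)-k_E(\hat x)\,\operatorname{grad}_P\big[\wp(h(\cdot),y)\big](\hat x) \tag{5}$$

*satisfies*

$$\mathfrak D^+d(\hat x,x)\le-\tfrac q4\,d(\hat x,x) \tag{6}$$

*whenever $x$ and $\hat x$ are joined by a minimizing geodesic of length less than $E$ contained in $\mathcal C$.*

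Our statement of A3 includes the endpoint $s=\ell$. So does the version under which convergence is proved in [3], namely Condition A3$_u$ of its appendix "Input-dependent systems". The introduction of [3] prints a weaker version, with open intervals. Under that version Theorem 1.1 is false (Example 4.2). The results of Section III hold for both versions.

Theorem 1.1 calls for a supply of metrics satisfying A3. The main theorem of [3], Theorem 3.26 there, provides them in the form

$$P=h^*Q+g^*R. \tag{7}$$

Here $h$ is a submersion, $Q$ is a complete metric whose geodesics are all minimizing, $R$ is any metric, $g$ has rank $n-p$, and $(h,g)$ has rank $n$. The map $g$ is written $h^{\mathsf{ort}}$ in [3].

The proof in [3] factors $g$ locally by the rank theorem, builds a chart in which $P$ is block diagonal, and computes the Christoffel symbols in that chart. It then uses a transformation law for the second fundamental form (Lemma 3.8), a characterization of maps preserving geodesics (Lemma 3.6), and a formula for the derivative of the distance (Lemma 3.3).

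The other route known to us uses the criterion of Vilms [4], or the expression of Hessians through O'Neill's tensors [5], [6, Lemma 3.3]. It requires showing separately that the level sets of $h$ are totally geodesic and that their orthogonal distribution is integrable.

### C. Contributions

1. In Theorem 3.2, we prove [3, Theorem 3.26] without these intermediate results. The gradient flow of an output component leaves $g$ unchanged, and hence preserves $g^*R$. By identity (12), this is exactly the nullity of the second fundamental form.
2. In Proposition 3.4, we derive from (12) the partial converses [3, Proposition 3.22 and Lemma 3.23].
3. In Example 3.5, we give a complete metric on $\mathbb R^4$ that satisfies A3 globally and has a noninvolutive orthogonal distribution. This answers the first open question of [3, Section V] in the negative.
4. In Section IV, we prove Theorem 1.1 by maximizing a continuous function on compact sets. This replaces the argument by contradiction in [3], with its limits of geodesics and its separate treatment of collapsing ones.

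The tools are classical. The Hessian is written as a Lie derivative in [7] and in the glossary of [3]. That gradients lift to gradients under a Riemannian submersion is standard [6, (3.2)]. The link between totally geodesic fibers and invariance of the fiber metric under orthogonal flows goes back to Hermann [8]. Karcher [9] avoids the usual case distinctions for submersions by another device.

Section IV streamlines the existing proof. It keeps the transport of a geodesic by a flow from [1, Section II-C] and the two averages $a,b$ from the appendix of [3]. Its last step is the usual compactness argument for Finsler's lemma.

## II. Preliminaries and Notation

In Section III, "smooth" means differentiable as many times as needed, as in [3]. A prime denotes $d/ds$, and $|\cdot|$ is the Euclidean norm. The pullback of a covariant 2-tensor is $(g^*T)(v,w)=T(dg\,v,dg\,w)$, and $(dh\otimes dh)(v,v)=|dh\,v|^2$. The symbol $\mathfrak D^+$ is the upper right Dini derivative along (1) and (5). Since $d$ is locally Lipschitz, this derivative depends only on the two points and their velocities.

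We use two elementary facts. First, for a function $W$ and a geodesic $\gamma$,

$$2\operatorname{Hess}_PW=\mathcal L_{\operatorname{grad}_PW}P,\qquad (W\circ\gamma)''=\operatorname{Hess}_PW(\gamma',\gamma'). \tag{8}$$

Second, for a map $g$ and vector fields $X,Y$,

$$dg\,X=Y\circ g\quad\Longrightarrow\quad\mathcal L_X(g^*T)=g^*(\mathcal L_YT), \tag{9}$$

because $g$ carries the flow of $X$ to the flow of $Y$.

Let $Q$ be a metric on $\mathbb R^p$. Denote the Christoffel symbols of $P$ and $Q$ by $\Gamma$ and $\Delta$. With summation over repeated indices, the *second fundamental form* of $h$ is defined by

$$I\!I_Ph^i_{ab}=\partial_a\partial_bh_i-\Gamma^c_{ab}\,\partial_ch_i+\Delta^i_{jk}(h)\,\partial_ah_j\,\partial_bh_k .$$

The first two terms are the Hessian of $h_i$, and the Hessian of the coordinate function $y_i$ is $-\Delta^i$. So the definition reads

$$I\!I_Ph^i=\operatorname{Hess}_Ph_i-h^*\operatorname{Hess}_Qy_i. \tag{10}$$

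The assumptions of [3] are the following.

**Assumption I.** The map $h$ is a submersion on $\Omega$.

**Assumption II.** The metric $Q$ is complete, each of its geodesics is minimizing on $\mathbb R$, and $\wp$ is the square of its distance.

The *orthogonal distribution* is the $P$-orthogonal complement of $\ker dh$. The submersion $h$ is *Riemannian* if $dh$ preserves the length of vectors in this distribution.

## III. On Condition A3

### A. Regularity of the Function $\wp$

The following lemma is standard. We derive it from three textbook facts about complete connected Riemannian manifolds [10, Chapters 3, 7, 11]:

- any two points are joined by a minimizing geodesic;
- a minimizing path has no corner;
- a geodesic does not minimize beyond a conjugate point.

**Lemma 3.1.** *Under Assumption II, $\wp$ is smooth and satisfies (3).*

*Proof.* The map $(y,v)\mapsto(\exp_yv,y)$ is onto by the first fact. It is injective by the second: if two different geodesics from $y$ met again, following one and then continuing along the other would give a minimizing path with a corner. It is a local diffeomorphism by the third. Hence it is a diffeomorphism, and

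$$\wp(\exp_yv,y)=Q(v,v)$$

shows that $\wp$ is smooth and $\wp(y,y)=0$. Replacing $v$ by $sv$ and differentiating twice at $s=0$ gives $d_1^2\wp(y,y)=2Q(y)$. ∎

### B. Construction of the Metric $P$

**Theorem 3.2** ([3, Theorem 3.26]). *Suppose Assumptions I and II hold. Let $(\Xi,R)$ be a Riemannian manifold of any dimension at least $n-p$. Let $g:\Omega\to\Xi$ be a smooth map of rank $n-p$ such that $(h,g)$ has rank $n$. Then, for the metric $P=h^*Q+g^*R$ on $\Omega$, the map $h$ is a Riemannian submersion, $I\!I_Ph=0$, and Condition A3 holds.*

*Proof.* Put $S=g^*R$ and $H=\ker dg$.

*Riemannian submersion.* By the rank hypotheses, $H$ has dimension $p$ and meets $\ker dh$ only in $0$. So $P$ is positive definite and $dh$ maps $H$ bijectively onto $\mathbb R^p$. Since $S(v,\cdot)=0$ for $v\in H$,

$$P(v,w)=Q(dh\,v,dh\,w)\qquad\text{for }v\in H\text{ and all }w. \tag{11}$$

Taking $w\in\ker dh$ shows that $H$ is the orthogonal distribution. Taking $w=v$ shows that $h$ is a Riemannian submersion.

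*Second fundamental form.* Let $Y_i=\operatorname{grad}_Qy_i$, and let $X_i$ be the vector field in $H$ with $dh\,X_i=Y_i\circ h$. By (11), $P(X_i,\cdot)=dh_i$, that is, $X_i=\operatorname{grad}_Ph_i$. Then (10), (8) and (9) give

$$2\,I\!I_Ph^i=\mathcal L_{X_i}P-h^*\mathcal L_{Y_i}Q=\mathcal L_{X_i}(P-h^*Q)=\mathcal L_{X_i}S. \tag{12}$$

Since $dg\,X_i=0$, the last term vanishes, by (9) with $Y=0$.

*Condition A3.* Let $\gamma:[0,\ell]\to\Omega$ be a geodesic and $\eta=h\circ\gamma$. By (8) and (10),

$$\eta_i''+\Delta^i_{jk}(\eta)\,\eta_j'\eta_k'=I\!I_Ph^i(\gamma',\gamma')=0.$$

So $\eta$ is a $Q$-geodesic with some constant speed $c\ge0$. It is minimizing by Assumption II, whence $\varphi(s)=c^2s^2$. If $\eta(\ell)\ne\eta(0)$, then $c>0$ and $\varphi'>0$ on $(0,\ell]$. Lemma 3.1 supplies the rest of A3. ∎

**Remark 3.3.** The derivation of (11) and (12) uses only that $P=h^*Q+S$, where $S$ is positive semidefinite and its kernel $H$ is complementary to $\ker dh$.

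### C. Necessity of the Nullity of $I\!I_Ph$

Now let $P$ be any smooth metric on $\Omega$, with orthogonal distribution $H$. The modified metric of [3] is

$$P_{mod}=h^*Q+S,\qquad S=P-dh^\top\big(dh\,P^{-1}dh^\top\big)^{-1}dh .$$

The number $S(v,v)$ is the squared $P$-length of the orthogonal projection of $v$ onto $\ker dh$. Thus $S$ is positive semidefinite with kernel $H$.

**Proposition 3.4.** *Suppose Assumption I holds and $P$ satisfies A3 with some $\wp$. Then $I\!I_{P_{mod}}h=0$ on $\Omega$ if and only if $H$ is involutive. In particular, $I\!I_{P_{mod}}h=0$ when $p=1$.*

*Proof.* By Remark 3.3, $2\,I\!I_{P_{mod}}h^i=\mathcal L_{X_i}S$, where the fields $X_i=\operatorname{grad}_{P_{mod}}h_i$ form a frame of $H$. Differentiating $S(X_j,\cdot)=0$ gives

$$(\mathcal L_{X_i}S)(X_j,\cdot)=-S([X_i,X_j],\cdot).$$

These expressions all vanish exactly when $H$ is involutive. It remains to show that $(\mathcal L_{X_i}S)(v,v)=0$ for each unit vector $v\in\ker dh$.

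Let $\gamma:[-\varepsilon,\varepsilon]\to\Omega$ be a short minimizing $P$-geodesic with $\gamma'(0)=v$, and let $\eta=h\circ\gamma$. Take $-\varepsilon<\sigma<0<\tau<\varepsilon$. Since $\eta'(0)=0$, the derivative of $s\mapsto\wp(\eta(s),\eta(\sigma))$ vanishes at $0$, so A3 forces $\eta(\sigma)=\eta(\tau)$. Thus $\eta$ is constant. By (8), $(\mathcal L_{Z_j}P)(v,v)=0$ for $Z_j=\operatorname{grad}_Ph_j$.

Each term in the Leibniz expansion of $\mathcal L_{Z_j}(P-S)$ retains a factor $dh$. Therefore $(\mathcal L_{Z_j}S)(v,v)=0$ as well. Finally, the $Z_j$ span $H$, and $S(Z_j,\cdot)=0$ implies $\mathcal L_{\lambda Z_j}S=\lambda\mathcal L_{Z_j}S$ for every function $\lambda$. So $(\mathcal L_{X_i}S)(v,v)=0$. ∎

It is asked in [3] whether A3 by itself makes $H$ involutive. It does not, even for a complete metric and $\Omega=\mathbb R^n$.

**Example 3.5.** On $\mathbb R^4=\mathbb C\times\mathbb C$, with coordinates $y=y_1+\mathrm iy_2$ and $z$, take $h(y,z)=y$, let $\wp$ be the squared Euclidean distance, and set

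$$P=\omega\,|dy|^2+|dz+\mathrm iz\,\alpha|^2,\qquad \omega=1+|z|^2,\qquad\alpha=\tfrac12\,y_1\,dy_2 .$$

The metric is complete, because $y$ and $|z|$ are 1-Lipschitz for it. Let $K$ be the vector field $\dot y=0$, $\dot z=\mathrm iz$. The distribution $H$ is spanned by $\partial_{y_1}$ and $\partial_{y_2}-\frac12y_1K$. Their bracket $-\frac12K$ lies outside $H$ wherever $z\ne0$.

To check A3, take a geodesic and put $\zeta=z\exp\big(\mathrm i\int_0^s\alpha(y')\big)$. Then $|\zeta|=|z|$ and $|\zeta'|=|z'+\mathrm iz\,\alpha(y')|$. The Euler–Lagrange equation in $z$ becomes

$$\zeta''=|y'|^2\zeta ,$$

so $\mu=\operatorname{Im}(\bar\zeta\zeta')$ is constant. The equation in $y$ is then

$$(\omega y')'=-\tfrac{\mathrm i}2\,\mu\,y'.$$

If $y$ is not constant, it follows that $y'$ never vanishes and that $\arg y'$ changes at the rate $-\mu/(2\omega)$.

We claim that $\arg y'$ changes by less than $\pi/2$ between any two times. This is clear if $\mu=0$. Otherwise $\zeta$ never vanishes and $\arg\zeta$ changes at the rate $\mu/|\zeta|^2$. Since $|\zeta|^2<\omega$, it suffices to show that $\arg\zeta$ cannot change by $\pi$. If it did, some nonzero real linear form $\xi$ of $\zeta$ would vanish at two times. But $\xi''=|y'|^2\xi$ makes $\xi^2$ convex, so $\xi$ would vanish between those times. This contradicts the strict monotonicity of $\arg\zeta$.

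Consequently, along every geodesic with nonconstant output,

$$\varphi'(s)=2\int_0^s\langle y'(s),y'(\sigma)\rangle\,d\sigma>0\qquad\forall s>0 .$$

## IV. On Convergence under Conditions A2 and A3

### A. Proof of Theorem 1.1

To a unit vector $v$ at $\hat x$ and a length $\ell\in[0,E]$, associate the geodesic

$$\gamma(s)=\exp_{\hat x}\big((s-\ell)v\big),$$

which is defined on $\mathbb R$ by completeness. Write $x=\gamma(0)$ and $\eta=h\circ\gamma$, and let $\varphi$ be given by (4). Let $\mathcal K$ be the set of triples $(\hat x,v,\ell)$ with $\gamma([0,\ell])\subset\mathcal C$ and $d(\hat x,x)=\ell$. This set is closed. The functions

$$a=\int_0^1\varphi''(\tau\ell)\,d\tau,\qquad b=\frac12\int_0^1\rho(\gamma(\tau\ell))\,|\eta'(\tau\ell)|^2\,d\tau$$

are continuous on $\mathcal K$, including where $\ell=0$.

*Step 1: the derivative of the distance.* Freeze $k=k_E(\hat x)$ and $W=\wp(h(\cdot),h(x))$. Let $\Phi_t$ be the local flow of $G=f-k\operatorname{grad}_PW$. Since $W$ has a minimum at $x$, we have $G(x)=f(x)$. Also, $G(\hat x)$ is the velocity in (5). So $\mathfrak D^+d$ may be computed along $\Phi_t$.

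The length of $\Phi_t\circ\gamma|_{[0,\ell]}$ bounds the distance between its endpoints, with equality at $t=0$. Differentiating this length and using (8) and (2), we get

$$
\begin{aligned}
\mathfrak D^+d(\hat x,x)&\le\frac12\int_0^\ell\mathcal L_GP(\gamma',\gamma')\,ds\\
&=\int_0^\ell\Big[\tfrac12\mathcal L_fP(\gamma',\gamma')-k\varphi''\Big]ds\;\le\;\Big(b-ka-\frac q2\Big)\ell .
\end{aligned}\tag{13}
$$

*Step 2: $a\ge0$, and $a=0$ implies $b=0$.* If $\ell=0$, then $a=d_1^2\wp(\eta(0),\eta(0))\big(\eta'(0),\eta'(0)\big)$, and the claim follows from (3).

Suppose $\ell>0$. At each $s\in[0,\ell]$ there are two possibilities. If $\eta(s)=\eta(0)$, then $\varphi(s)=0$ is a minimum and $\varphi'(s)=0$. If $\eta(s)\ne\eta(0)$, then $\varphi'(s)>0$ by A3. Hence $\varphi$ is nondecreasing on $[0,\ell]$ and $a=\varphi'(\ell)/\ell\ge0$.

If $a=0$, the first possibility holds at $\ell$, so $\varphi$ vanishes on $[0,\ell]$. The first possibility then holds at every $s$. Thus $\eta$ is constant on $[0,\ell]$ and $b=0$.

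*Step 3: the gain.* For $r\ge0$, the subset of $\mathcal K$ where $|\hat x|\le r$ and $b\ge q/4$ is compact. By Step 2, $a>0$ on it. Let $m(r)$ be the maximum of $b/a$ on this subset, or $0$ if the subset is empty. Since $m$ is finite and nondecreasing, the function

$$k_E^*(\hat x)=1+\int_{|\hat x|}^{|\hat x|+1}m(r)\,dr$$

is continuous, positive, and at least $m(|\hat x|)$. If $k\ge k_E^*(\hat x)$, then either $b<q/4$ or $b\le ka$. In both cases $b-ka\le q/4$, and (13) gives (6). ∎

**Remark 4.1.** Steps 2 and 3 are unnecessary when $P$ and $\wp$ are given on $\Omega$ by Theorem 3.2. Suppose (2) is written with $h^*Q$ in place of $dh\otimes dh$. Since $\varphi''=2c^2$ and $h^*Q(\gamma',\gamma')=c^2$, the integrand in the second line of (13) is at most $(\rho/2-2k)c^2-q/2$. So any gain $k\ge\frac14\max_{[0,\ell]}\rho\circ\gamma$ gives $\mathfrak D^+d\le-\frac q2\,d$.

### B. About the Endpoint in Condition A3

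The next example shows that Theorem 1.1 fails if A3 requires $\varphi'>0$ only on $(0,\ell)$.

**Example 4.2.** In polar coordinates on $\mathbb R^2$, let $P=dr^2+\psi(r)^2d\theta^2$. Here $\psi$ is smooth and positive for $r>0$, equals $r$ near $0$, and equals $1$ for $r\ge1$. This metric is complete. Take $\Omega=\{r>1\}$, $f=0$, and a smooth $h$ equal to $(r,\cos\theta,\sin\theta)$ on $\Omega$. Let $\wp$ be the squared Euclidean distance. Then $dh\otimes dh=P$ on $\Omega$, so A2 holds with $\rho=q=1$.

A minimizing unit-speed geodesic of length $\ell$ in $\Omega$ has constant $r'$ and $\theta'$, with $|\theta'|\ell\le\pi$. Therefore

$$\varphi'(s)=2r'^2s+2\theta'\sin(\theta's)>0\qquad\forall s\in(0,\ell).$$

Now take $\mathcal C=\{r\ge2\}$, $E=4$, and antipodal points $x,\hat x$ on the circle $r=5$. A half circle joins them. It has length $\pi$ and is minimizing, since any path between them that leaves $\Omega$ has length at least $8$. The gradient in (5) vanishes at $\hat x$. So neither point moves, whatever the gain, and (6) fails.

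## V. Conclusions

For a Riemannian submersion, the second fundamental form is half the Lie derivative of $P-h^*Q$ along the gradients of the output components. The construction theorem of Sanfelice and Praly follows directly, and the same identity gives their partial converse. Writing the Hessian as a Lie derivative also shortens the proof of convergence.

By Example 3.5, formula (7) does not produce every metric satisfying A3, already for $p=2$. We have not described the remaining metrics, nor addressed the choice of $g$ and $R$ needed to satisfy A2.

## References

[1] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I)," *IEEE Trans. Automat. Control*, vol. 57, no. 7, 2012. Corrected version: arXiv:1412.6730.

[2] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part II)," *IEEE Trans. Automat. Control*, vol. 61, 2016. arXiv:1606.05834.

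[3] R. G. Sanfelice and L. Praly, "Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part III)," arXiv:2102.08340, 2021. Statement numbers refer to the report version corrected on March 17, 2023.

[4] J. Vilms, "Totally geodesic maps," *J. Differential Geom.*, vol. 4, pp. 73–79, 1970.

[5] B. O'Neill, "The fundamental equations of a submersion," *Michigan Math. J.*, vol. 13, pp. 459–469, 1966.

[6] M. P. Cavalcante and F. Manfio, "On the fundamental tone of immersions and submersions," arXiv:1306.1559.

[7] P. Petersen, *Riemannian Geometry*, 3rd ed. Springer, 2016.

[8] R. Hermann, "A sufficient condition that a mapping of Riemannian manifolds be a fibre bundle," *Proc. Amer. Math. Soc.*, vol. 11, pp. 236–242, 1960.

[9] H. Karcher, "Submersions via projections," *Geom. Dedicata*, vol. 74, pp. 249–260, 1999.

[10] M. P. do Carmo, *Riemannian Geometry*. Birkhäuser, 1992.
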